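\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tX}{\tilde X}
\newcommand{\tg}{\tilde\gamma}

\title{\bf A Short Proof of Posterior Consistency\\ in Bayesian Image Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Image Mediation Analysis (BIMA) couples an image-on-scalar regression with a scalar-on-image regression, and measures mediation by the product of two spatially varying coefficients. Its main theorem states that the posterior of this product is consistent in the empirical $L_1$ norm. We give a short, self-contained proof that uses no sieve, covering number or basis expansion. In the mediator model, an orthogonal projection removes the individual effects and the posterior can be bounded directly. In the outcome model, any error in the coefficient image inflates the variance of the residuals, so one chi-square test handles all alternatives at once. The proof dispenses with the original conditions on the smoothness of the kernel, the growth of the number of voxels, the decay of basis coefficients and the singular values of the image design. As in the original proof, the noise variances are fixed; a separate extension allows inverse-gamma priors on them.
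\end{abstract}

\noindent{\it Keywords:} Chi-square test; Posterior consistency; Soft-thresholded Gaussian process; Spatially varying mediation effects.

\section{Introduction}

Image mediation analysis asks which parts of the brain carry the effect of an exposure on an outcome. Building on the functional mediation model of \citet{lindquist} and the soft-thresholded Gaussian process (STGP) prior of \citet{kang}, \citet{xu} introduced BIMA. The exposure acts on the image through a coefficient function $\alpha$, the image acts on the outcome through a coefficient function $\beta$, and the target is the product $\cE=\alpha\beta$. Their Theorem 3 gives posterior consistency for $\cE$.

The proof in \citet{xu}, the only one we know, verifies the conditions of \citet{choudhuri} once for each regression. For $\alpha$, it builds sieves of smooth functions, bounds their entropy and prior tails following \citet{ghosalroy} and \citet{kang}, and combines local tests over shells as in \citet{vv11}. For $\beta$, it truncates a basis expansion, controls the remainder, and adapts the least squares test of \citet{armagan} under a singular value condition.

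Some control of the size of the model is needed in general, since prior mass near the truth does not by itself give strong consistency \citep{bsw}. It is accordingly part of the usual treatments of Gaussian regression \citep{choi,jeong}. It can be avoided by tempering the likelihood \citep{bpy,nguyen}, but this changes the posterior.

We show that the ordinary BIMA posterior needs no such control, for two reasons. First, the identifiability constraint makes the individual effects orthogonal to the covariates, so they cancel from the posterior of $\alpha$. What remains is a ratio of two integrals, each bounded by the triangle inequality. Second, the image regressors contain white noise. If the outcomes are generated with coefficient $\beta$, their residuals about the true coefficient $\beta_0$ have variance
\[
\sigma_Y^2+\sigma_M^2\|\beta-\beta_0\|_{2,p}^2 .
\]
The residual sum of squares therefore detects every $\beta$ at a fixed distance from $\beta_0$, however rough it is.

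The tools are classical. The passage from tests to posteriors is due to \citet{schwartz}, and we prove it by a relative entropy argument in the manner of \citet{barron}. The chi-square statistic is the one used for signal detection in random design regression by \citet[Section 4.1.2]{itv}. The last step, from the two factors to their product, is the Cauchy--Schwarz argument of \citet{xu}. Our contribution is to show that these tools, together with the projection, suffice.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} contains the whole proof of the main theorem. Appendix~\ref{app:ext} proves the extension.

\section{The BIMA Model}\label{sec:model}

\subsection{General Notation}

Let $\cS\subset\R^d$ be compact and divided into $p=p_n$ voxels $\Delta s_j$ with centers $s_j$. Write $\|\cdot\|$ for the Euclidean norm. For a scalar or vector valued function $f$, put
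\[
\|f\|_{k,p}=\Big\{p^{-1}\sum_{j=1}^p\|f(s_j)\|^k\Big\}^{1/k},\qquad \|f\|_\infty=\sup_{s\in\cS}\|f(s)\|,
\]
and let $\langle\cdot,\cdot\rangle_p$ be the inner product of $\|\cdot\|_{2,p}$. The smallest singular value of a matrix is $\sigma_{\min}$, and $\KL$ is the Kullback--Leibler divergence. A subscript $0$ marks true values.

\subsection{Structural Equation Models}

Subject $i=1,\dots,n$ has an exposure $X_i$ and $q$ confounders $C_i$, with $q$ fixed. Let $\tX$ be the matrix with rows $\tX_i^\top=(X_i,C_i^\top)$. Collect the coefficients as $a(s)=(\alpha(s),\zeta(s)^\top)^\top$ and $\tg=(\gamma,\xi^\top)^\top$, and set $\mu_i(s)=\tX_i^\top a(s)+\eta_i(s)$, where $\eta_i$ is an individual effect. The outcome and mediator models are
\begin{align}
Y_i&=\sum_{j=1}^p\beta(s_j)\cM_i(\Delta s_j)+\tX_i^\top\tg+e_{Y,i}, & e_{Y,i}&\overset{\rm iid}{\sim}\N(0,\sigma_Y^2),\label{eq:Y}\\
M_i(s_j)&=\mu_i(s_j)+e_{M,i}(s_j), & e_{M,i}(s_j)&\overset{\rm iid}{\sim}\N(0,\sigma_M^2).\label{eq:M}
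\end{align}
In the asymptotic theory of \citet[Sections 2.2 and 2.4]{xu}, the regressors in \eqref{eq:Y} are increments of a Wiener process with drift:
\begin{equation}\label{eq:W}
\cM_i(\Delta s_j)=p^{-1}\mu_{i,0}(s_j)+e_{ij},\qquad e_{ij}\overset{\rm iid}{\sim}\N(0,\sigma_M^2/p).
\end{equation}
Here $\sigma_Y,\sigma_M>0$, the errors are independent of $(\tX,\eta_0)$, and $e_Y$ is independent of the images. We use no relation between the noise arrays in \eqref{eq:M} and \eqref{eq:W}.

Dropping the index $i$ gives vectors in $\R^n$, such as $M(s)$ and $\eta(s)$. For a function $f$, let $\cM f\in\R^n$ have entries $\sum_j f(s_j)\cM_i(\Delta s_j)$. By \eqref{eq:W}, given $(\tX,\eta_0)$,
\begin{equation}\label{eq:key}
\cM f\sim\N\Big(\big(\langle f,\mu_{i,0}\rangle_p\big)_{i\le n},\ \sigma_M^2\|f\|_{2,p}^2\,I_n\Big).
\end{equation}
The spatially varying mediation effect (SVME) is $\cE(s)=\alpha(s)\beta(s)$. The natural indirect effect (NIE) per unit of exposure is $p^{-1}\sum_j\cE(s_j)$.

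\subsection{Prior Specifications}

Let $T_\nu(x)=\mathrm{sgn}(x)\max(|x|-\nu,0)$. An STGP is $T_\nu(w)$, where $w$ is a centered Gaussian process with continuous paths and kernel proportional to $\kappa$. BIMA puts STGP priors on $\alpha$ and $\beta$, Gaussian process priors on the components of $\zeta$, and a normal prior on $\tg$, all independent. The scales of the processes may be fixed or have independent hyperpriors.

The individual effects are identified by a constraint $W^\top\eta(s)=b$ for all $s$, where $W$ is $n\times(q+1)$ and $W^\top\tX$ is nonsingular. Let $H_W$ be the orthogonal projection onto the column space of $W$. Conditioning independent, identically distributed Gaussian processes $g_1,\dots,g_n$ on the constraint gives the prior
\begin{equation}\label{eq:eta}
\eta(s)=W(W^\top W)^{-1}b+(I-H_W)g(s).
\end{equation}
As in \citet{xu}, the posterior $\Pi(\cdot\mid\cD)$ given the data $\cD$ is the product of the posterior from \eqref{eq:M} and the posterior from \eqref{eq:Y} given the regressors.

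Theorems~\ref{thm:a}--\ref{thm:main} hold for any prior under which $a$, $\eta$ and $(\beta,\tg)$ are independent, the laws of $a$ and $(\beta,\tg)$ do not depend on $n$ or $\tX$, and the assumptions below are met.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Assumptions}

Until Section~\ref{sec:ext}, the noise variances are known.

\begin{assumption}\label{as:design}
(a) $\sigma_{\min}(\tX)\ge\sqrt n$ almost surely, and $n^{-1}\sum_i(\|\tX_i\|^2+\|\eta_{i,0}\|_{2,p}^2)$ is bounded in probability. (b) The constraint holds with $W=\tX$, both for $\eta_0$ and almost surely under the prior.
\end{assumption}

\begin{assumption}\label{as:support}
The functions $a_0$ and $\beta_0$ are continuous, and for every $\delta>0$,
\[
\Pi(\|a-a_0\|_\infty\le\delta)>0,\qquad \Pi(\|\beta-\beta_0\|_\infty+\|\tg-\tg_0\|\le\delta)>0 .
\]
\end{assumption}

The support in $C(\cS)$ of a centered Gaussian process with continuous paths is the closure $\overline{\mathbb H}$ of its reproducing kernel Hilbert space \citep[Lemma 5.1]{vv08}. It does not depend on the scale. Assumption~\ref{as:support} is thus easy to check for the BIMA priors.

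\begin{proposition}\label{prop:support}
A function $f_0$ belongs to the support of the STGP $T_\nu(w)$ if $f_0=T_\nu(w_0)$ for some $w_0\in\overline{\mathbb H}$. If $\overline{\mathbb H}=C(\cS)$, every continuous function belongs to the support.
\end{proposition}

\noindent\textbf{Remark.} The conditions on $\tX$ come from Assumption 2(a) of \citet{xu}. Our proof of the main theorem does not use their Assumptions 1 and 3, nor any part of their Definitions 3 and 4 except continuity. We do make explicit four conditions that their proof uses but their theorem does not list.
\begin{enumerate}
\item[(i)] \emph{Prior support.} They obtain it by placing the latent true functions in $\mathbb H$. It cannot be omitted: the smooth kernel $\kappa\equiv1$ generates only constant functions.
\item[(ii)] \emph{Bounded individual effects.} They use bounds on the mean images, uniform in $i$, for the Kullback--Leibler divergences and the truncation remainder in the outcome model.
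\item[(iii)] \emph{The choice $W=\tX$.} It is made in the proof of their Proposition 1(b) and in their sampler.
\item[(iv)] \emph{Fixed noise variances.} Their parameter spaces, tests and prior mass bounds treat $\sigma_Y$ and $\sigma_M$ as constants.
\end{enumerate}
Section~\ref{sec:ext} relaxes (iii) and (iv).

\subsection{Posterior consistency}

All limits are in $P_0$-probability as $n\to\infty$. They hold for every $\epsilon>0$ and every sequence $p_n\ge1$.

\begin{theorem}\label{thm:a}
Under Assumptions~\ref{as:design} and \ref{as:support}, $\Pi(\|a-a_0\|_{2,p}>\epsilon\mid\cD)\to0$.
\end{theorem}

\begin{theorem}\label{thm:b}
Under Assumptions~\ref{as:design}(a) and \ref{as:support}, $\Pi(\|\beta-\beta_0\|_{2,p}+\|\tg-\tg_0\|>\epsilon\mid\cD)\to0$.
\end{theorem}

Together they give the main result, Theorem 3 of \citet{xu}.

\begin{theorem}[Consistency for the SVME]\label{thm:main}
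Under Assumptions~\ref{as:design} and \ref{as:support},
\[
\Pi(\|\cE-\cE_0\|_{1,p}<\epsilon\mid\cD)\to1 .
\]
\end{theorem}

The error in the NIE is at most $\|\cE-\cE_0\|_{1,p}$, so the next statement is immediate.

\begin{corollary}[Consistency for the NIE]
Under the same assumptions, $\Pi\big(\big|p^{-1}\sum_j\{\cE(s_j)-\cE_0(s_j)\}\big|<\epsilon\mid\cD\big)\to1$.
\end{corollary}

\subsection{General constraints and unknown noise variances}\label{sec:ext}

Nonsingularity of $W^\top\tX$ alone is not enough for Theorem~\ref{thm:a}. Take $q=0$, $b=0$ and $W=u+tX$, where $u\perp X$, $\|u\|=\|X\|$ and $t\ne0$. For any function $f$, both $(\alpha,\eta)=(2f,0)$ and $(\alpha,\eta)=(f,(X-tu)f)$ satisfy the constraint, and their mean images differ by $tuf$. If $t\to0$ fast enough, the two laws of $M$ merge in total variation, so the posterior of $\alpha$ cannot be consistent at both. Part (a) below uses a quantitative form of nonsingularity.

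\begin{theorem}\label{thm:ext}
Suppose Assumptions~\ref{as:design}(a) and \ref{as:support} hold.
\begin{enumerate}
\item[(a)] Let $\eta$ have the prior \eqref{eq:eta}, with $\sigma_{\min}(H_W\tX)\ge c_0\sqrt n$ for a constant $c_0>0$. Suppose that $\eta_0$ satisfies the constraint, that all $\eta_{i,0}$ lie in a fixed compact subset of $\overline{\mathbb H}$, and that $p\to\infty$. Then the conclusion of Theorem~\ref{thm:a} holds, whether $\sigma_M^2$ is known or has an independent inverse-gamma prior. If it is known, then also $\Pi(n^{-1}\sum_i\|\eta_i-\eta_{i,0}\|_{2,p}^2>\epsilon\mid\cD)\to0$.
\item[(b)] Suppose the prior of $\beta$ is carried by a set $\Theta_\beta$, and there are linear spaces $V_n$ of dimension $o(n)$ such that, for every $R$,
\begin{equation}\label{eq:approx}
\sup_{\beta\in\Theta_\beta,\ \|\beta\|_{2,p}\le R}\ \inf_{f\in V_n}\|\beta-f\|_{2,p}\to0 .
\end{equation}
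Then the conclusion of Theorem~\ref{thm:b} also holds when $\sigma_Y^2$ has an independent inverse-gamma prior.
\end{enumerate}
The conclusion of Theorem~\ref{thm:main} holds whenever those of Theorems~\ref{thm:a} and \ref{thm:b} do.
\end{theorem}

If $\overline{\mathbb H}=C(\cS)$, a uniform H\"older bound on the $\eta_{i,0}$ gives the compactness in (a). Condition \eqref{eq:approx} holds for the parameter space $\Theta_\beta$ of \citet{xu}, as we check in Appendix~\ref{app:ext}.

\section{Conclusions}\label{sec:conclusion}

With fixed noise variances, posterior consistency in BIMA follows from prior support, the orthogonality constraint and the white noise in the image regressors. Soft thresholding plays no role beyond Proposition~\ref{prop:support}. The proof therefore also covers other sparse spatial priors, and scale hyperpriors with arbitrarily heavy tails. We have not addressed contraction rates or the voxelwise sign consistency discussed by \citet{xu}.

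\appendix

\section{Proofs}\label{app:main}

We condition on $(\tX,\eta_0)$. By Assumption~\ref{as:design}(a), for a large constant $K$ the bounds
\begin{equation}\label{eq:K}
\sqrt n\,\|u\|\le\|\tX u\|\le\sqrt{nK}\,\|u\|\quad(u\in\R^{q+1}),\qquad \sum_{i=1}^n\|\mu_{i,0}\|_{2,p}^2\le nK
\end{equation}
hold with probability arbitrarily close to one. Our estimates depend on $(\tX,\eta_0)$ only through $K$, so we may treat them as deterministic and assume \eqref{eq:K}.

\subsection{Proof of Proposition~\ref{prop:support}}

The first claim holds because $T_\nu$ is 1-Lipschitz. For the second, let $f_0$ be continuous and put
\[
w_\delta=f_0+\nu\max\{-1,\min(1,f_0/\delta)\}\in C(\cS).
\]
Then $T_\nu(w_\delta)$ equals $f_0$ where $|f_0|\ge\delta$, and lies between $0$ and $f_0$ elsewhere. The event $\|w-w_\delta\|_\infty\le\delta$ has positive probability and implies $\|T_\nu(w)-f_0\|_\infty\le2\delta$. \qed

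\subsection{Proof of Theorem~\ref{thm:a}}

Let $H$ be the orthogonal projection onto the column space of $\tX$. The constraint gives $H(\eta-\eta_0)=0$. Since $M=\tX a_0+\eta_0+e_M$, Pythagoras' theorem yields
\[
\|M-\tX a-\eta\|_{2,p}^2=\|\tX(a-a_0)-He_M\|_{2,p}^2+\|\eta-\eta_0-(I-H)e_M\|_{2,p}^2 .
\]
The first term does not involve $\eta$, and the second does not involve $a$. By prior independence,
\[
\Pi(da\mid\cD)\propto\exp\Big\{-\frac{np}{2\sigma_M^2}Q(a)^2\Big\}\Pi(da),\qquad Q(a)=n^{-1/2}\|\tX(a-a_0)-He_M\|_{2,p}.
\]
Put $\omega=n^{-1/2}\|He_M\|_{2,p}$. As $H$ has rank $q+1$, we have $\E_0\omega^2=(q+1)\sigma_M^2/n$, so $\omega\le\epsilon/4$ with probability tending to one. By \eqref{eq:K} and the triangle inequality,
\[
\|a-a_0\|_{2,p}-\omega\le Q(a)\le\sqrt K\,\|a-a_0\|_\infty+\omega .
\]
When $\omega\le\epsilon/4$, it follows that $Q\ge3\epsilon/4$ on $\{\|a-a_0\|_{2,p}>\epsilon\}$, while $Q\le\epsilon/2$ on $B=\{\|a-a_0\|_\infty\le\epsilon/(4\sqrt K)\}$. Hence
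\[
\Pi(\|a-a_0\|_{2,p}>\epsilon\mid\cD)\le\frac{1}{\Pi(B)}\exp\Big(-\frac{5np\epsilon^2}{32\sigma_M^2}\Big).
\]
This tends to zero, because $\Pi(B)$ is a positive constant by Assumption~\ref{as:support}. \qed

\subsection{Proof of Theorem~\ref{thm:b}}

We need two lemmas. For each $n$, let $P_\theta$ be laws of the data with positive densities $p_\theta$, let $P_0$ be the true law, and let $N=N_n\to\infty$. The prior mass condition is
\begin{equation}\label{eq:mass}
-\log\Pi\{\theta:\KL(p_0,p_\theta)\le N\delta\}=o(N)\quad\text{for every }\delta>0 .
\end{equation}
The first lemma is a form of the theorem of \citet{schwartz}.

\begin{lemma}\label{lem:test}
Assume \eqref{eq:mass}. Let $A=A_n$ be events and $U=U_n$ parameter sets such that $P_0(A)\to1$ and $\sup_{\theta\in U}P_\theta(A)\le e^{-cN}$ for some $c>0$ and all large $n$. Then $\E_0\Pi(U\mid\cD)\to0$.
\end{lemma}

\begin{proof}
Put $\bar p=\int p_\theta\,d\Pi$ and $\phi=1_A\,\Pi(U\mid\cD)\in[0,1]$. By Fubini's theorem, $\int\phi\,\bar p=\int_UP_\theta(A)\,d\Pi\le e^{-cN}$. Convexity gives $e^{cN\phi}\le1+e^{cN}\phi$, so $\int e^{cN\phi}\bar p\le2$. By Jensen's inequality,
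\[
cN\,\E_0\phi-\KL(p_0,\bar p)=\E_0\log\big(e^{cN\phi}\bar p/p_0\big)\le\log2 .
\]
Let $B$ be the set in \eqref{eq:mass}. Jensen's inequality also gives $\log\bar p\ge\log\Pi(B)+\Pi(B)^{-1}\int_B\log p_\theta\,d\Pi$, and therefore $\KL(p_0,\bar p)\le N\delta-\log\Pi(B)$. Thus $\limsup\E_0\phi\le\delta/c$ for every $\delta>0$. Finally, $\E_0\Pi(U\mid\cD)\le\E_0\phi+P_0(A^c)$.
\end{proof}

\begin{lemma}\label{lem:chi}
Assume \eqref{eq:mass}. Suppose a statistic $r\in\R^N$ has law $\N(m_\theta,v_\theta I_N)$ under $P_\theta$ and law $\N(0,\sigma_0^2I_N)$ under $P_0$, with $\sigma_0>0$ fixed. Put $\tau_\theta=v_\theta+\|m_\theta\|^2/N$. Then $\E_0\Pi(\tau_\theta>\sigma_0^2+\epsilon\mid\cD)\to0$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
For $t>0$, a Gaussian integral and the inequality $e^y\ge1+y$ give
\[
\E_\theta e^{-t\|r\|^2/2}=\Big[(1+tv_\theta)\exp\Big\{\frac{t\|m_\theta\|^2}{N(1+tv_\theta)}\Big\}\Big]^{-N/2}\le(1+t\tau_\theta)^{-N/2}.
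\]
For $0<x<1$, Markov's inequality with $t=(1-x)/(x\tau_\theta)$ then yields
\begin{equation}\label{eq:chernoff}
P_\theta(\|r\|^2\le xN\tau_\theta)\le(xe^{1-x})^{N/2},\qquad\text{where } xe^{1-x}<1 .
\end{equation}
Take $A=\{\|r\|^2\le N(\sigma_0^2+\epsilon/2)\}$. By the law of large numbers, $P_0(A)\to1$. If $\tau_\theta>\sigma_0^2+\epsilon$, then $P_\theta(A)$ is bounded by \eqref{eq:chernoff} with $x=(\sigma_0^2+\epsilon/2)/(\sigma_0^2+\epsilon)$. Now apply Lemma~\ref{lem:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:b}]
For $\theta=(\beta,\tg)$, let $P_\theta$ be the joint law of $(\cM,Y)$ in which $\cM$ has its true law \eqref{eq:W} and $Y$ follows \eqref{eq:Y}. The density of $\cM$ does not involve $\theta$, so this model has the required posterior. Put $h=\beta-\beta_0$ and
\[
r=Y-\cM\beta_0-\tX\tg_0 .
\]
Under $P_\theta$ we have $r=\cM h+\tX(\tg-\tg_0)+e_Y$. By \eqref{eq:key}, $r\sim\N(m_\theta,v_\theta I_n)$ with
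\[
m_\theta=\big(\langle h,\mu_{i,0}\rangle_p\big)_{i\le n}+\tX(\tg-\tg_0),\qquad v_\theta=\sigma_Y^2+\sigma_M^2\|h\|_{2,p}^2 .
\]
Define
\[
\Lambda(\theta)=n^{-1}\E\|\cM h+\tX(\tg-\tg_0)\|^2=\sigma_M^2\|h\|_{2,p}^2+\|m_\theta\|^2/n .
\]
Then $\tau_\theta=\sigma_Y^2+\Lambda(\theta)$ and $\KL(p_0,p_\theta)=n\Lambda(\theta)/(2\sigma_Y^2)$. By \eqref{eq:K} and the Cauchy--Schwarz inequality,
\[
\|\tg-\tg_0\|-\sqrt K\,\|h\|_{2,p}\le\|m_\theta\|/\sqrt n\le\sqrt K\,(\|\tg-\tg_0\|+\|h\|_{2,p}).
\]
Hence $\Lambda(\theta)^{1/2}$ lies between two positive constant multiples of $\|h\|_{2,p}+\|\tg-\tg_0\|$. The upper bound and Assumption~\ref{as:support} give \eqref{eq:mass} with $N=n$. Lemma~\ref{lem:chi} gives $\E_0\Pi(\Lambda>\epsilon\mid\cD)\to0$ for every $\epsilon>0$, and the lower bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\cE-\cE_0=(\alpha-\alpha_0)\beta+\alpha_0(\beta-\beta_0)$. If $\|\alpha-\alpha_0\|_{2,p}\le\delta$ and $\|\beta-\beta_0\|_{2,p}\le\delta$, the Cauchy--Schwarz inequality gives
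\[
\|\cE-\cE_0\|_{1,p}\le\delta\,(\|\beta_0\|_\infty+\delta+\|\alpha_0\|_\infty).
\]
The right side is less than $\epsilon$ for small $\delta$. By Theorems~\ref{thm:a} and \ref{thm:b} and a union bound, the two conditions hold with posterior probability tending to one. \qed

\section{Proof of Theorem~\ref{thm:ext}}\label{app:ext}

In each part, $\sigma$ is the noise standard deviation of the model at hand and $\sigma_0$ is its true value. The constant $\sigma_M$ in \eqref{eq:key} is always the true one. With $\Lambda$ and $N$ as specified below,
\[
\tau_\theta=\sigma^2+\Lambda,\qquad \KL(p_0,p_\theta)=\frac N2\Big\{\log\frac{\sigma^2}{\sigma_0^2}+\frac{\sigma_0^2+\Lambda}{\sigma^2}-1\Big\}.
\]
The prior of $\sigma$ charges every neighborhood of $\sigma_0$. So \eqref{eq:mass} holds as soon as $-\log\Pi(\Lambda\le\delta)=o(N)$ for every $\delta>0$.

\medskip
\noindent\textbf{Part (a).} Take $N=np$, $r=M-\mu_0$ and $\Lambda=n^{-1}\|\mu-\mu_0\|_{2,p}^2$. Since $\eta-\eta_0=(I-H_W)(g-\eta_0)$,
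\[
\Lambda^{1/2}\le\sqrt K\,\|a-a_0\|_\infty+\max_i\|g_i-\eta_{i,0}\|_\infty .
\]
Cover the compact set by finitely many balls of radius $\delta/2$ centered in $\overline{\mathbb H}$. Let $\pi>0$ be the least probability of these balls under $g_1$, given the scale of $g$. Averaging over the scale,
\[
\Pi\big(\max_i\|g_i-\eta_{i,0}\|_\infty\le\delta\big)\ge\E\pi^n\ge(\E\pi)^n=e^{-o(np)} .
\]
Thus \eqref{eq:mass} holds. By Lemma~\ref{lem:chi}, the posterior concentrates on $\sigma^2+\Lambda\le\sigma_0^2+\epsilon$ for every $\epsilon>0$.

It remains to apply Lemma~\ref{lem:test} to
\[
U=\{\|a-a_0\|_{2,p}>\epsilon,\ \sigma^2\le\sigma_0^2+1\},\qquad A=\{\|H_Wr\|_{2,p}\le c_0\epsilon\sqrt n/2\}.
\]
We have $\E_0\|H_Wr\|_{2,p}^2=(q+1)\sigma_0^2$, so $P_0(A)\to1$. Under $\theta\in U$, we have $H_Wr=H_W\tX(a-a_0)+H_We_M$, so $A$ forces $\|H_We_M\|_{2,p}\ge c_0\epsilon\sqrt n/2$. A $\chi^2_{(q+1)p}$ variable must then be at least $np\,c_0^2\epsilon^2/\{4(\sigma_0^2+1)\}$. Since $P(\chi_k^2\ge y)\le2^{k/2}e^{-y/4}$, this has probability at most $e^{-cnp}$ for some $c>0$ and all large $n$.

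If $\sigma$ is known, the posterior also concentrates on $\Lambda\le\epsilon$. The claim about $\eta$ then follows from $\eta-\eta_0=\mu-\mu_0-\tX(a-a_0)$ and \eqref{eq:K}.

\medskip
\noindent\textbf{Part (b).} Take $N=n$, with $r$ and $\Lambda$ as in the proof of Theorem~\ref{thm:b}. By Lemma~\ref{lem:chi}, the posterior concentrates on $\sigma^2+\Lambda\le\sigma_0^2+\epsilon$ for every $\epsilon>0$, and hence on $\|\beta\|_{2,p}\le R$ for a fixed $R$. To deduce that $\Lambda$ is small, it suffices to exclude, for each $0<x<\sigma_0/2$, the set
\[
U=\{\sigma<\sigma_0-2x,\ \beta\in\Theta_\beta,\ \|\beta\|_{2,p}\le R\}.
\]
Let $G$ be the orthogonal projection onto the orthogonal complement of the span of $\cM V_n$ and the columns of $\tX$. Its rank is $n-o(n)$. Put $A=\{\|GY\|\ge\sqrt n(\sigma_0-x)\}$. Under $P_0$ and given $\cM$, the vector $GY$ is Gaussian with covariance $\sigma_0^2G$. Applying \eqref{eq:chernoff} in the range of $G$ shows that $P_0(A)\to1$.

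For $\theta\in U$, use \eqref{eq:approx} to choose $f\in V_n$ with $\|\beta-f\|_{2,p}=o(1)$, uniformly over $U$. Then
\[
GY=G\{\cM(\beta-f)+e_Y\}.
\]
By \eqref{eq:key} and \eqref{eq:K}, the vector in braces is Gaussian, with mean of norm $o(\sqrt n)$ and covariance $\{\sigma^2+o(1)\}I_n$. So for large $n$, the event $A$ forces a $\chi_n^2$ variable to exceed $(1+c')n$, where $c'>0$ depends only on $x$ and $\sigma_0$. This has probability at most $e^{-cn}$ for some $c>0$, and Lemma~\ref{lem:test} applies.

The last assertion of the theorem holds because the proof of Theorem~\ref{thm:main} uses only the conclusions of Theorems~\ref{thm:a} and \ref{thm:b}. \qed

\medskip
\noindent\textbf{Verification of \eqref{eq:approx}.} Definition 4(b) of \citet{xu} provides an orthonormal basis $(\psi_l)$ and a cutoff $L_n=n^{\nu_1}$, $0<\nu_1<1$, such that the truncation $f$ of $\beta\in\Theta_\beta$ to $V_n=\mathrm{span}\{\psi_l:l<L_n\}$ satisfies $\|\beta-f\|_{L^2}^2\le L_n^{-\nu_2}$. As in their proof, the constants are common to all of $\Theta_\beta$. Their Definition 4(d) bounds by $K'p^{-2/d}$ the error in replacing the $L^2$ inner product by $\langle\cdot,\cdot\rangle_p$, for each pair among $\beta$ and the $\psi_l$. Expanding the square gives
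\[
\|\beta-f\|_{2,p}^2\le L_n^{-\nu_2}+K'p^{-2/d}\big(1+L_n^{1/2}\|\beta\|_{L^2}\big)^2,\qquad \|\beta\|_{L^2}^2\le R^2+K'p^{-2/d}.
\]
Their Assumption 1(b) makes $p$ at least of order $n^d$, so $L_np^{-2/d}\to0$ and \eqref{eq:approx} follows.

\end{document}
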